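# Measuring the Recall That Release Rules Give Up: Sharp Worst-Case Limits for Block Calibration and Step-Up Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Block calibration controls the query-averaged false discovery rate of a frozen detector, but its guarantee does not say how much attainable recall is lost. We determine this loss in the worst case, for independent images and calibrated scores in $[p,1)$, where $p>0$. The benchmark is the largest expected number of correct releases at error level $\alpha$. The original rule can do essentially no better than a coin flip, whatever its score map, score floor and calibration size. Size-dependent evidence, randomization and e-closure raise the best worst-case fraction to $\Theta(\log\log(1/\alpha)/\log(1/\alpha))$ as $\alpha\to0$, for fixed $p$, unrestricted family sizes and at least $1/\alpha$ calibration images. For step-up rules whose maps and critical values are chosen before the test image is seen, we find the exact limit. With at most $K$ candidates per query, the best fraction guaranteed over all laws and levels is

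$$c(p,K)=\Big(\sum_{j=1}^K\frac1{j+Kp/(1-p)}\Big)^{-1}-\frac p{1-p}.$$

This tends to the reciprocal harmonic number as $p\to0$, and to one half for large families of reliable detections. A rule with no family-size factor in its threshold attains this constant, up to a factor $1-3/\sqrt{\alpha n}$, from $n$ calibration images. Its error control requires only exchangeability.

## 1 Introduction

A filter placed after an open-vocabulary detector must suppress false boxes without discarding too many real objects. Anonymous (2027) proposes *block calibration* for this task. A fitted map converts scores into evidence, calibration images supply a reference by adding up false-detection evidence, and the e-value Benjamini–Hochberg rule (e-BH) selects boxes within each query (Wang & Ramdas, 2022). The method is valid under arbitrary dependence within an image. Its recall is sensitive to the evidence map and to the removal of weak proposals, which raises the question of how far better choices could take it.

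Recent work improves e-BH through randomization and closure (Xu & Ramdas, 2023; Xu et al., 2025), and identifies rules that are optimal or admissible for given e-values (Bai & Ramdas, 2026; Bose & Bartroff, 2026; Sun & Wang, 2026). These results take the evidence as an input. The best rule for a known distribution has also been characterized (Heller & Rosset, 2021). To our knowledge, the worst-case distance between the two has not been determined when the evidence itself may be optimized.

We measure this distance for three ingredients of block calibration, assuming independent images and calibrated scores bounded away from zero. The family-size factor in the threshold can reduce recall to that of a coin flip (Proposition 1). Once that factor is freed, the additive reference still limits recall to a fraction of order $\log\log(1/\alpha)/\log(1/\alpha)$, and this order is attained (Theorem 1). Once the reference is replaced, step-up selection with thresholds fixed before the test image still limits recall to $c(p,K)$ at small levels (Theorem 2). Each lower bound allows the rule to know the distribution.

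We then give a rule that reaches the last limit as the calibration set grows (Theorem 3). It keeps density-ratio evidence, deletes the family size from the threshold, and calibrates on the false boxes that would actually be released. The main step is a deterministic inequality comparing this rule with every subset of a family.

## 2 Problem Setup

There are $n$ labeled calibration images and one test image, indexed by $0$. Each image has $Q$ queries. Each query returns a finite *family* of scored candidates, and each candidate is correct or null. The false discovery proportion (FDP) of a release is its null fraction, with value zero for an empty release. The mean-family false discovery rate (mFDR) is the expected average of the $Q$ test FDPs. The target is $\mathrm{mFDR}\le\alpha$.

Statements about recall assume that images are independent draws from a law $P$ with finite expected family size. They also assume *calibrated scores*: given all scores in its image, a candidate with score $s_j$ is correct with probability $s_j$. Dependence within an image is otherwise arbitrary. For $0<p<1$, let $\mathcal P_{p,K}$ contain these laws with scores in $[p,1)$ and at most $K$ candidates per family. We allow $K=\infty$.

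Write $u_j=1-s_j$. For a subset $R$ of a family, define its gain and error by

$$g(R)=\sum_{j\in R}s_j,\qquad f(R)=\frac{1}{|R|\vee1}\sum_{j\in R}u_j .$$

Rules observe the test image through its scores. If $R$ is the release for a uniformly drawn test query, then $\mathrm{mFDR}=\mathbb E f(R)$, and $G=\mathbb E g(R)$ is the expected number of correct releases. Ratios of $G$ are ratios of pooled candidate recall. They are also ratios of object recall when correct candidates match distinct objects.

A *policy* is a possibly randomized map from a family's score vector to a subset. Following Heller & Rosset (2021), the benchmark is

$$G^*=\sup\{\mathbb E g(R): R\text{ is given by a policy with }\mathbb E f(R)\le\alpha\}.$$

Each lower-bound law below describes a single family, with labels independent given the scores. The family and its labels are copied to all $Q$ queries. Its boxes can be taken disjoint, so the lower bounds apply to object recall too.

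**Block calibration.** A *floor* $t$ removes scores below $t$. Let $N$ denote the number of candidates left in a family, and let $\phi\ge0$ be a finite evidence map. For image $i$, let $B_i$ be the query average of $N^{-1}\sum_{j\text{ null}}\phi(s_j)$. Let $U_i$ be the same average with the sum taken over all retained candidates. Empty families contribute zero, and $0/0=0$ throughout. Set

$$C=\sum_{i=1}^nB_i,\qquad E_j=\frac{(n+1)\phi(s_j)}{U_0+C}.$$

Block e-BH releases the $k$ largest values in a family, for the largest $k$ with $E_{(k)}\ge N/(\alpha k)$. Its validity rests on a consequence of exchangeability:

$$\mathbb E\,\frac{(n+1)B_0}{B_0+C}\le1. \tag{1}$$

**The benchmark is compatible with distribution-free validity.** Fix a policy, and let $Y_i$ be its query-average FDP on image $i$. Release its test output with probability $\min\{1,\alpha(n+1)/(1+\sum_{i=1}^nY_i)\}$. Since $Y_0\le1$, inequality (1) applied to the $Y_i$ gives $\mathrm{mFDR}\le\alpha$ under every exchangeable law. If the policy has error at most $\alpha$ under $P$, the release probability tends to one as $n\to\infty$. This is essentially the general-weight construction of Anonymous (2027, Appendix A.1), followed by stochastic rounding (Xu & Ramdas, 2023). The losses below therefore come from the form of the rules.

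## 3 Limits on Recall

### 3.1 The family-size factor

The mFDR charges the same amount for a large release and a small release of equal precision. Block e-BH cannot use this fact.

**Proposition 1 (The original rule).** *Let $\delta=\alpha/(1-p)<1$ and $2\le K<\infty$. There is a law in $\mathcal P_{p,K}$ with the following property. For every $n$, floor, score map and nominal level, if block e-BH has $\mathrm{mFDR}\le\alpha$, then $G\le(\delta+1/K)G^*$.*

*Proof.* Give every candidate score $p$. Let the family have size $K$ with probability $\delta$, and size one otherwise. Releasing exactly the large families has error $\alpha$, so $G^*\ge\delta pK$.

Every retained candidate has evidence $(n+1)\phi(p)/(\phi(p)+C)$. Block e-BH thus releases everything or nothing, on an event independent of the test family. Error control bounds the probability of release by $\delta$. Hence $G\le\delta p(\delta K+1)$. □

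For comparison, releasing everything with probability $\delta$ has error at most $\alpha$ and gain at least $\delta G^*$ throughout $\mathcal P_{p,\infty}$. At $\alpha=0.025$, $p=1/2$ and $K=20$, the proposition limits block e-BH to 10% of attainable recall.

### 3.2 The additive reference

A natural repair lets evidence depend on family size and uses a stronger selection step. Fix a floor and a finite map $\phi(s,N)\ge0$ before calibration, and form $B_i,U_i,C$ with this map. For a set $H$ of retained test candidates, let $B(H)$ be the value that $B_0$ would take if $H$ were the null set.

An *additive-reference rule* is any randomized choice of retained sets $R_1,\dots,R_Q$ satisfying

$$\mathbb E\Big[\frac1Q\sum_{q}\frac{|R_q\cap H|}{|R_q|\vee1}\ \Big|\ \text{observed data}\Big]\le\frac{\alpha(n+1)B(H)}{B(H)+C}\quad\text{for every }H. \tag{2}$$

By (1), all these rules control mFDR. Condition (2) is the randomized e-closure of the block e-values (Xu et al., 2025; Bai & Ramdas, 2026). Since $B(H)\le U_0$, it admits every rule with the per-candidate budgets

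$$\mathbb E\big[\mathbf 1\{j\in R\}/(|R|\vee1)\mid\text{observed data}\big]\le\alpha E_j/N.$$

These include e-BH, its randomized version U-eBH, and recertified U-eBH.

Let $G_{\rm add}$ be the supremum of $G$ over this class. The floor, map and selection may all be tuned to $P$.

**Theorem 1 (Limit of additive references).** *Let $L\ge2$ be an integer.*

*(a) If $4\alpha L^{L+1}\le1-p$, some law in $\mathcal P_{p,\infty}$ has $G_{\rm add}\le 4G^*/(L-1)$ for every $n$.*

*(b) If $\alpha L^L\ge1$ and $\alpha(n+1)\ge1$, every law in $\mathcal P_{p,\infty}$ has $G_{\rm add}\ge pG^*/(8(L+1))$.*

*Thus, for fixed $p$ and $n\ge1/\alpha$, the worst-case ratio is $\Theta\big(\log\log(1/\alpha)/\log(1/\alpha)\big)$ as $\alpha\to0$.*

*Proof sketch.* For (a), place valuable families at $L$ score levels. Pair each with a much more common family of the same size, in which most scores are one level lower. A floor separates the sizes of at most one pair. At every other retained level, evidence given to the valuable family also enters the reference through its common partner.

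For (b), divide a policy's releases into $L+1$ bands of error. Serving one band with a single floor can inflate its error by a factor of order $L$. Discarding the other bands frees enough budget to pay for this inflation. Appendix A.1 gives both proofs.

### 3.3 Step-up selection

We now allow any calibration method. A *step-up rule* has a floor, a real-valued map $e_j=\phi(s_j,N)$, and critical values $\tau_1(N)\ge\dots\ge\tau_N(N)$. It releases the top $k$ retained candidates for the largest $k$ with $e_{(k)}\ge\tau_k(N)$. Strict comparisons are also allowed.

The floor, map and critical-value functions may depend on $P$, the fitting and calibration data, and external randomness. They must be independent of the test image. This class contains calibrated score thresholds, BH and Benjamini–Yekutieli on pooled conformal p-values, and e-BH with any reference or boosting factor fixed in advance.

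These rules share one limitation. If they release a set, they also release it after all its scores are lowered to that of its weakest member (Appendix A.2).

**Example 1 (Two boxes).** *Let the scores be $(1/2,1/3)$ with probability $1/20$, and $(1/3,1/3)$ otherwise. Take $\alpha=0.025$. Releasing both boxes of the first type has $g/f=10/7$ and can use an error budget of up to $7/240>\alpha$. Hence $G^*\ge10\alpha/7$.*

*Every other nonempty release has $g/f\le1$. A step-up rule that releases both boxes of the first type also releases both boxes of the second, so its gain is $54/53$ times its error. Every step-up rule with $\mathrm{mFDR}\le\alpha$ therefore has $G\le54\alpha/53<0.72\,G^*$.*

Define

$$\gamma_k(z)=\Big(\frac1k\sum_{j=1}^k\frac1{z+j/k}\Big)^{-1}-z,\qquad c(p,K)=\gamma_K\Big(\frac p{1-p}\Big). \tag{3}$$

This is the constant in the abstract. As $K$ grows, it decreases to

$$c(p,\infty)=\frac1{\ln(1/p)}-\frac p{1-p}.$$

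**Theorem 2 (Limit of step-up rules).** *Fix $p\in(0,1)$, $K<\infty$ and $\eta>0$. There are $P\in\mathcal P_{p,K}$ and $\alpha_0>0$ such that, for every $\alpha\le\alpha_0$ and every $n$, each step-up rule with $\mathrm{mFDR}\le\alpha$ under $P$ satisfies*

$$G\le(1+\eta)\,c(p,K)\,G^*.$$

*Under $P$, each family consists of exactly $K$ independent candidates.*

*Proof sketch.* Consider a family whose $j$th candidate has odds $\lambda/j$ of being correct. Releasing it in full gives $\lambda/c(p,K)$ units of gain per unit of error. Lowering any of its subsets to their weakest score leaves at most $\lambda$ units. We make each such lowering far more probable than the original. Appendix A.2 gives the construction.

Table 1: Values of $c(p,K)$. Here $H_K=1+\frac12+\dots+\frac1K$.

| | $p\to0$ | $p=0.4$ | $p=0.9$ | $p\to1$ |
|---|---|---|---|---|
| $K=2$ | 0.667 | 0.706 | 0.744 | 0.750 |
| $K=5$ | 0.438 | 0.534 | 0.592 | 0.600 |
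| $K=\infty$ | 0 | 0.425 | 0.491 | 0.500 |
| General $K$ | $1/H_K$ | | | $(K+1)/(2K)$ |

## 4 Method: Attaining the Step-Up Limit

### 4.1 Calibration on released errors

Fix a finite map $\phi\ge0$, and write $\phi_j=\phi(s_j)$. For $\lambda\ge0$, let $R_\lambda$ contain the $k$ candidates with the largest evidence, for the largest $k$ with

$$\phi_{(k)}>\lambda/k. \tag{4}$$

It is empty if no rank qualifies. The family size does not appear in (4), and $R_\lambda$ shrinks as $\lambda$ grows.

To break ties, draw independent $\xi_0,\dots,\xi_n$ uniformly from $[1,1+1/n]$. Let $R^{iq}_\lambda$ be the set (4) for query $q$ of image $i$. Define

$$\ell_i(\lambda)=\frac1Q\sum_q\max_{\lambda'\ge\lambda\xi_i}\mathrm{FDP}(R^{iq}_{\lambda'}),\qquad \widehat\lambda=\inf\Big\{\lambda\ge0:1+\sum_{i=1}^n\ell_i(\lambda)\le\alpha(n+1)\Big\}. \tag{5}$$

Release $R_{\widehat\lambda\xi_0}$ in each test family. If no $\lambda$ qualifies, release nothing.

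Equation (5) is conformal risk control with a monotone envelope (Angelopoulos et al., 2024). The contribution here is its recall guarantee along the path (4).

### 4.2 How much recall is retained

Write $o(s)=s/(1-s)$. The next lemma compares the path with an arbitrary release, while charging the path for its entire envelope.

**Lemma 1 (Comparison within a family).** *Suppose a family has at most $K$ calibrated scores in $[p,1)$, and $o/\kappa\le\phi\le o$ for some $\kappa\ge1$. Let $W_\lambda=\mathbb E[\max_{\lambda'\ge\lambda}\mathrm{FDP}(R_{\lambda'})\mid\text{scores}]$. For every $\lambda>0$ and every subset $R$,*

$$g(R_\lambda)-\lambda W_\lambda\ \ge\ c(p,K)\,g(R)-\kappa\lambda f(R). \tag{6}$$

**Theorem 3 (Control and recall).** *(a) For any fixed finite $\phi\ge0$, rule (5) has $\mathrm{mFDR}\le\alpha$ whenever the $n+1$ images are exchangeable. Scores need not be calibrated.*

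*(b) Suppose the images are independent draws from $P\in\mathcal P_{p,K}$, where $K\le\infty$. If $o/\kappa\le b\phi\le o$ on $[p,1)$ for some $b>0$ and $\kappa\ge1$, then*

$$G\ \ge\ \frac{c(p,K)}{\kappa}\Big(1-\frac3{\sqrt{\alpha n}}\Big)G^* .$$

*Proof sketch.* Take expectations in (6), with $R$ drawn from a nearly optimal policy. Withhold that policy's output at random so that the two error terms cancel. Calibration then only has to find a $\lambda$ whose expected envelope is close to $\alpha$. Appendices A.3 and A.4 give the proofs.

The rule does not use $p$, $K$, $b$ or $\kappa$. Under calibrated scores, the population correct-to-null density ratio is proportional to $o$. The map that Anonymous (2027) estimates by a histogram therefore has $\kappa=1$.

**Corollary 1 (Exact constant).** *For every $p\in(0,1)$ and $K\le\infty$, the largest fraction of $G^*$ that valid step-up rules can guarantee, over all levels and all laws in $\mathcal P_{p,K}$, is $c(p,K)$ in the limit $n\to\infty$.*

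*Proof.* Combine Theorem 3 with $\phi=o$ and Theorem 2 with $\eta\downarrow0$. For $K=\infty$, apply Theorem 2 along growing finite $K$. □

## 5 Discussion and Conclusion

The three ingredients of block calibration have different worst-case costs. Tuning the score map and floor cannot repair the family-size factor. Size-dependent evidence and stronger selection help, but the additive reference still forces a vanishing fraction of attainable recall. Calibrating on released errors gives a constant fraction, and no step-up rule of the form in Section 3.3 guarantees a larger one.

These are worst-case results, and we report no detector experiments. Theorem 1(a) is informative only at very small levels, and our $\alpha_0$ in Theorem 2 decreases rapidly with $K$. Proposition 1 and Example 1 show gaps at $\alpha=0.025$. We do not claim that rule (5) outperforms block e-BH on every distribution. Its recall guarantee counts correct candidates, so it need not transfer to object recall when duplicates remain.

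The lower bounds do not cover evidence or thresholds that depend on the whole test score vector. Section 2 shows that such rules can approach the benchmark. The benchmark also inherits a feature of mFDR: it may spend its error budget on a few productive queries. Applications that need an answer to every query call for a different objective.

# Supplementary Material

Appendix A proves the three theorems and Lemma 1. Appendix B compares them with earlier work.

## A Proofs of Main Results

### A.1 Additive references: proof of Theorem 1

Write $r=\alpha(n+1)$.

**Part (a): the law.** Put $z_j=(1-p)L^{-j}$ for $0\le j\le L$. For $1\le j\le L$, put

$$K_j=L^{L+1-j},\qquad v_j=\frac{\alpha}{Lz_j},\qquad \nu=\frac{K_j}{z_j}=\frac{L^{L+1}}{1-p}.$$

There are two family types for each $j$, both of size $K_j$.

- Type $V_j$ has probability $v_j$. All its scores equal $1-z_j$.
- Type $D_j$ has probability $L^2v_j$. It has $K_j/L$ scores equal to $1-z_j$, and the others equal $1-z_{j-1}=1-Lz_j$.

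These probabilities sum to

$$\frac{\alpha(1+L^2)}{1-p}\sum_{j=1}^LL^{j-1}\le\frac{4\alpha L^{L+1}}{1-p}\le1.$$

The remaining mass goes to the empty family.

Releasing exactly the types $V_j$ has error $\sum_jv_jz_j=\alpha$. Since $v_jK_j=\nu\alpha/L$ and $z_j\le1/L$ for $j\ge1$,

$$G^*\ge\nu\alpha(1-1/L). \tag{7}$$

Fix an additive-reference rule. If its floor $t$ and map are random, condition on them.

**Gain from the types $D_j$.** Consider a nonempty release $R$ from $D_j$. If $|R|\le2K_j/L$, then $g(R)\le2K_j/L$ and $f(R)\ge z_j$. Otherwise at least half its members have the lower score, so $g(R)\le K_j$ and $f(R)\ge Lz_j/2$. In both cases $g(R)\le(2\nu/L)f(R)$. The rule has error at most $\alpha$, so these types contribute at most $2\nu\alpha/L$ in total.

**Gain from the types $V_j$.** If $t>1-z_j$, type $V_j$ contributes nothing. At most one index satisfies $1-z_{j-1}<t\le1-z_j$, and it contributes at most $\nu\alpha/L$.

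Let $M$ contain the remaining indices. For $j\in M$, both $V_j$ and $D_j$ are retained in full. Put $a_j=\phi(1-z_j,K_j)$. Then $U_0=a_j$ on $V_j$, and $U_0\ge a_j/L$ on $D_j$.

Define $h(x)=\mathbb E[rx/(x+C)]$. This function is nondecreasing and concave, with $h(0)=0$. Apply (2) with $H$ equal to all retained candidates. It shows that a uniformly drawn query of type $V_j$ has a nonempty release with probability at most $h(a_j)$.

On $D_j$, concavity gives $h(B_0)\ge(B_0/U_0)h(U_0)$. Every candidate is null with probability at least $z_j$, so $\mathbb E[B_0\mid D_j]\ge z_jU_0$. Therefore

$$\mathbb E[h(B_0)\mid D_j]\ge z_jh(a_j/L)\ge z_jh(a_j)/L.$$

Because $C$ is independent of the test image, (1) gives

$$\alpha\ge\mathbb Eh(B_0)\ge\sum_{j\in M}L^2v_j\,\frac{z_jh(a_j)}L=\alpha\sum_{j\in M}h(a_j).$$

The types $V_j$ with $j\in M$ thus contribute at most $\sum_{j\in M}v_jK_jh(a_j)\le\nu\alpha/L$. Altogether $G\le4\nu\alpha/L$. Comparison with (7) proves (a).

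**Part (b): bands of error.** Let $R$ be the output of any policy with error at most $\alpha$. Now put $z_j=2\alpha L^j$ for $0\le j\le L$, so that $z_L\ge2$. For nonempty $R$, let $J$ be the least $j$ with $2f(R)\le z_j$. For empty $R$, put $J=\infty$. Set

$$\pi_j=\Pr(J=j),\qquad g_j=\mathbb E[g(R)\mathbf 1\{J=j\}].$$

When $1\le J\le L$, minimality gives $z_J<2Lf(R)$. Hence

$$\sum_{j=0}^L\pi_jz_j\le2\alpha+2L\alpha. \tag{8}$$

Let $N_j$ count the candidates whose null probability is at most $z_j$. On $\{J=j\}$, Markov's inequality within $R$ gives $N_j\ge|R|/2\ge g(R)/2$.

**A rule for one band.** Use the floor $1-z_j$ and the map

$$\phi(s,N)=w_j(N):=\Pr(J=j\mid N_j=N).$$

Release each retained family in full with probability $\min\{1,rw_j(N_j)/(U_0+C)\}$. The left side of (2) is then at most $rB(H)/(U_0+C)$, so this is an additive-reference rule.

Since $w_j\le1$ and $U_0\le1$, the release probability is at least $w_j(N_j)\,r/(r+1+C)$. Also $\mathbb EC\le nz_j\,\mathbb Ew_j(N_j)=n\pi_jz_j$. Independence, Jensen's inequality and $r\ge1$ give

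$$G\ge p\,\mathbb E[N_jw_j(N_j)]\,\frac r{r+1+n\pi_jz_j}\ge\frac{pg_j}2\cdot\frac\alpha{2\alpha+\pi_jz_j}.$$

By (8), the $L+1$ denominators $2\alpha+\pi_jz_j$ sum to at most $4\alpha(L+1)$. The $g_j$ sum to $\mathbb Eg(R)$. Some band therefore achieves $G\ge p\,\mathbb Eg(R)/(8(L+1))$. Taking the supremum over policies proves (b).

For fixed $p$, the largest $L$ allowed in (a) and the smallest allowed in (b) are both asymptotic to $\log(1/\alpha)/\log\log(1/\alpha)$. □

### A.2 Step-up rules: proof of Theorem 2

**Flattening.** Fix the floor, map and critical values. Suppose the rule releases a set $R$ of size $k\ge1$ from a score vector $x$. Members of $R$ have evidence at least $\tau_k$. Every retained nonmember has evidence below $\tau_{k+1}\le\tau_k$.

Form $x^R$ by replacing each score in $R$ with the smallest score in $R$. The retained count does not change. Each member of $R$ now has the evidence of one of its original members, which is still at least $\tau_k$. The ordered evidence beyond rank $k$ is unchanged. Hence the rule releases $R$ from $x^R$ as well.

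The argument does not require a monotone map. It holds for strict comparisons after exchanging strict and weak inequalities.

**The law.** Let $\lambda=Kp/(1-p)$ and $\beta_i=\lambda/(\lambda+i)$, so that $1>\beta_1>\dots>\beta_K=p$. Put $\varepsilon=\min\{1/2,\eta p/K!\}$. Candidate $j$ has score $\beta_{I_j}$, where the indices are independent and

$$\Pr(I_j=i)\propto\varepsilon^{K-i},\qquad j\le i\le K.$$

The support contains $K!$ score vectors.

Call a nonempty set *flat* if its scores are equal. At most $i$ candidates can have score $\beta_i$. A flat set with that score therefore satisfies

$$g(R)/f(R)=|R|\lambda/i\le\lambda. \tag{9}$$

**Bounding the rule.** Suppose the rule releases a nonempty set $R$ from $x$, and $R$ is not flat. Flattening raises at least one index and lowers none. Thus $x^R$ lies in the support, and $\Pr(x)\le\varepsilon\Pr(x^R)$.

The release from $x^R$ is flat, and its gain is at least $p$ times the gain from $x$. Each flattened vector arises from at most $K!$ vectors. The expected gain from non-flat releases is consequently at most $\varepsilon K!/p\le\eta$ times the expected gain from flat releases. With (9), this gives

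$$\mathbb Eg(R)\le(1+\eta)\lambda\,\mathbb Ef(R).$$

This holds for every floor, map and sequence of critical values. It therefore survives averaging over any choice independent of the test image. A rule with error at most $\alpha$ has $G\le(1+\eta)\lambda\alpha$.

**Bounding the benchmark.** Let $x^\circ=(\beta_1,\dots,\beta_K)$, $S=\sum_i\beta_i$ and $\alpha_0=\Pr(x^\circ)(1-S/K)$. For $\alpha\le\alpha_0$, release $x^\circ$ in full with probability $\alpha/\alpha_0$, and release nothing from other vectors. This policy has error $\alpha$, so $G^*\ge\alpha S/(1-S/K)$. Finally,

$$\frac G{G^*}\le(1+\eta)\Big(\frac\lambda S-\frac\lambda K\Big)=(1+\eta)\,c(p,K).\qquad\square$$

### A.3 Comparison within a family

Write $c=c(p,K)$.

**Lemma 2 (Rank inequality).** *Let $k\le K$ be a positive integer and let $\mu\ge kp/(1-p)$. For any $s_1,\dots,s_k\in[0,1]$,*

$$\sum_{j=1}^k\Big(s_j-\frac{\mu u_j}j\Big)_+\ \ge\ c\sum_{j=1}^ks_j-\frac\mu k\sum_{j=1}^ku_j .$$

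*Proof.* We first record three properties of $\gamma_k$. Let $Y$ be uniform on $\{z+j/k:1\le j\le k\}$, so that $\gamma_k(z)=1/\mathbb EY^{-1}-z$. A harmonic mean lies between the extreme values, so $0<\gamma_k\le1$. Also

$$\gamma_k'(z)=\frac{\mathbb EY^{-2}}{(\mathbb EY^{-1})^2}-1\ge0.$$

The third property is $\gamma_{k+1}\le\gamma_k$. It follows from the known monotonicity of Riemann sums (see Bennett & Jameson, 2000), which we verify here. Put $\psi(x)=1/(z+x)$ and $\psi_j=\psi(j/(k+1))$. We have

$$\frac jk=\Big(1-\frac jk\Big)\frac j{k+1}+\frac jk\cdot\frac{j+1}{k+1},$$

so convexity gives

$$\frac1k\sum_{j=1}^k\psi(j/k)\le\frac{k-1}{k^2}\sum_{j=1}^k\psi_j+\frac{\psi_{k+1}}k\le\frac1{k+1}\sum_{j=1}^{k+1}\psi_j .$$

The last step moves weight away from the smallest term, $\psi_{k+1}$.

These properties give $c\le\gamma_k(\mu/k)\le1$. With $\beta_j=\mu/(\mu+j)$, the first inequality reads $(c+\mu/k)\sum_j\beta_j\le\mu$. Since $1+\mu/j\ge c+\mu/k$,

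$$\begin{aligned}\sum_j\Big(s_j-\frac{\mu u_j}j\Big)_+&=\sum_j\Big(1+\frac\mu j\Big)(s_j-\beta_j)_+\\&\ge\Big(c+\frac\mu k\Big)\sum_j(s_j-\beta_j)\ \ge\ \Big(c+\frac\mu k\Big)\sum_js_j-\mu .\end{aligned}$$

The final expression is the claimed right side. □

**Proof of Lemma 1.** Order the scores as $s_1\ge s_2\ge\cdots$. Write $o_j=o(s_j)$ and $[j]=\{1,\dots,j\}$.

The set $R_\lambda$ is the largest set $A$ such that $|A|\phi_j>\lambda$ for every $j\in A$, and it contains every set with this property. Let $m_j$ be the smallest size of a set on the path that contains $j$. This is well defined because $R_0$ is the whole family.

For $\lambda'\ge\lambda$, each null member $j$ of $R_{\lambda'}\subseteq R_\lambda$ contributes at most $1/m_j$ to its FDP. Under any dependence among labels,

$$W_\lambda\le\sum_{j\in R_\lambda}\frac{u_j}{m_j}. \tag{10}$$

Two facts describe when a candidate enters the path.

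1. If $j\in R_\lambda$, then $m_jo_j>\lambda$. Indeed, the smallest path set containing $j$ is $R_{\lambda'}$ for some $\lambda'\ge\lambda$, and $m_jo_j\ge m_j\phi_j>\lambda'$.
2. If $\lambda<jo_j/\kappa$, then $[j]\subseteq R_\lambda$. Indeed, $j\phi_i\ge jo_j/\kappa>\lambda$ for all $i\le j$.

Letting $\lambda\uparrow jo_j/\kappa$ in these facts gives $m_j\ge j/\kappa$.

Put $T_j(\lambda)=s_j-\lambda u_j/m_j$. By (10), the left side of (6) is at least $\sum_{j\in R_\lambda}T_j(\lambda)$. Fact 1 and the bound on $m_j$ show that

$$T_j(\lambda)\ge\Big(s_j-\frac{\kappa\lambda u_j}j\Big)_+\qquad\text{for }j\in R_\lambda. \tag{11}$$

For $j\notin R_\lambda$, the right side of (11) is zero by Fact 2.

Inequality (11) proves (6) for empty $R$. Otherwise let $k=|R|$. Among sets of size $k$, the right side of (6) is largest at $[k]$, so assume $R=[k]$. Put $\lambda_k=kp/(\kappa(1-p))$.

*Case $\lambda\ge\lambda_k$.* Sum (11) and apply Lemma 2 with $\mu=\kappa\lambda$.

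*Case $\lambda<\lambda_k$.* Since $o_k\ge p/(1-p)$, Fact 2 gives $[k]\subseteq R_y$ for every $y<\lambda_k$. For $j\le k$, inequality (11) therefore holds at all these $y$, and by continuity at $y=\lambda_k$. Consider the affine function

$$\Psi(y)=\sum_{j\le k}T_j(y)-c\,g([k])+\kappa y\,f([k]).$$

Lemma 2 gives $\Psi(\lambda_k)\ge0$, and $c\le1$ gives $\Psi(0)\ge0$. Hence $\Psi(\lambda)\ge0$. The terms $T_j(\lambda)$ for $j\in R_\lambda\setminus[k]$ are nonnegative, which proves (6). □

### A.4 Finite calibration: proof of Theorem 3

**Part (a).** We use the argument of Angelopoulos et al. (2024). The functions $\ell_0,\dots,\ell_n$ are exchangeable and nonincreasing. They take values in $[0,1]$ and vanish for large $\lambda$. The strict inequality in (4) makes them right-continuous. Put $\ell_i(\infty)=0$.

Let $\lambda^*$ be the least $\lambda$ with $\sum_{i=0}^n\ell_i(\lambda)\le\alpha(n+1)$. It is symmetric in the $n+1$ functions, so $\mathbb E\ell_0(\lambda^*)\le\alpha$. Since $\ell_0\le1$, we have $\lambda^*\le\widehat\lambda$. Thus

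$$\mathrm{mFDR}\le\mathbb E\ell_0(\widehat\lambda)\le\mathbb E\ell_0(\lambda^*)\le\alpha.$$

**Part (b): a population bound.** Rescaling $\phi$ leaves the output unchanged, so take $b=1$. Put

$$\kappa'=\kappa(1+1/n),\qquad \overline G=cG^*/\kappa',\qquad \Gamma(\lambda)=\mathbb Eg(R_{\lambda\xi_0}),\qquad \rho(\lambda)=\mathbb E\ell_0(\lambda).$$

Both $\Gamma$ and $\rho$ are nonincreasing. Each family's path has finitely many jumps, and $\xi_0$ has a density. Dominated convergence therefore shows that $\rho$ is continuous on $[0,\infty)$ and tends to zero.

Apply Lemma 1 at $\lambda\xi_0$ and use $1\le\xi_0\le1+1/n$. For every policy output $R$ and every $\lambda>0$,

$$\Gamma(\lambda)\ge c\,\mathbb Eg(R)+\lambda\big(\rho(\lambda)-\kappa'\,\mathbb Ef(R)\big).$$

Suppose $\rho(\lambda)=y\alpha$ with $0<y<1$. Take any policy with error at most $\alpha$, and keep its output with probability $y/\kappa'$. The bracket is then nonnegative. Taking the supremum over policies gives $\Gamma(\lambda)\ge y\overline G$.

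For each $y\in(0,1)$, we can consequently choose a deterministic $\lambda_y$ with

$$\rho(\lambda_y)\le y\alpha,\qquad \Gamma(\lambda_y)\ge y\overline G.$$

If $\rho(0)>y\alpha$, this follows from continuity. Otherwise take $\lambda_y=0$, which releases everything and has gain at least $G^*$.

**Part (b): sampling error.** Put $d=\alpha n$. The claim is trivial for $d<9$, so assume $d\ge9$. The sum $\sum_{i=1}^n\ell_i(\lambda_y)$ has mean at most $yd$ and variance at most $d$. If it is at most $d-1$, then $\widehat\lambda\le\lambda_y$. Cantelli's inequality gives

$$\Pr\big(\Gamma(\widehat\lambda)<y\overline G\big)\le\frac d{d+\big((1-y)d-1\big)_+^2}.$$

The integral of the right side over $y\in(0,1)$ is at most

$$\frac1d+\int_0^\infty\frac{\mathrm dx}{d+x^2}=\frac1d+\frac\pi{2\sqrt d}.$$

The test image and $\xi_0$ are independent of $\widehat\lambda$, so $G=\mathbb E\Gamma(\widehat\lambda)$. Using $(1+1/n)^{-1}\ge1-1/d$, we obtain

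$$G\ge\overline G\Big(1-\frac1d-\frac\pi{2\sqrt d}\Big)\ge\frac{cG^*}\kappa\Big(1-\frac2d-\frac\pi{2\sqrt d}\Big)\ge\frac{cG^*}\kappa\Big(1-\frac3{\sqrt d}\Big).\qquad\square$$

## B Additional Related Work

**Optimal multiple testing.** Heller & Rosset (2021) use Lagrangian duality to derive the optimal FDR policy in the two-group model. Its cutoff depends on all the test statistics. We use their objective and bound what simpler rules lose against it. The use of a single price and positive parts in Lemma 1 resembles threshold proofs of prophet inequalities (Samuel-Cahn, 1984).

**Step-up rules and e-values.** The description of $R_\lambda$ as a largest self-consistent set follows Blanchard & Roquain (2008). The harmonic number of Benjamini & Yekutieli (2001) measures error inflation under dependence. The one in Table 1 measures lost recall with independent candidates and a known law. Bai & Ramdas (2026) and Bose & Bartroff (2026) optimize randomized selection under a fixed certificate. Theorem 1 bounds every selection under the block certificate, after optimization over floors and size-dependent maps.

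**Calibration with groups and non-monotone losses.** Lee & Ren (2025) construct conformal e-values for hierarchical data. Angelopoulos (2026) and Aldirawi et al. (2026) bound the excess risk of calibration with non-monotone losses, and the latter note that monotone envelopes can be conservative. Along the path (4), with calibrated scores and odds evidence, Corollary 1 shows that the envelope costs nothing in the worst-case constant.
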